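# On the sample complexity of learning a family of trade-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-objective learner is given $K$ tasks, a model class of dimension $d$ and a family $\mathcal S$ of scalarizations. It must return an $\varepsilon$-optimal model for every member of $\mathcal S$. With on-demand sampling and randomized models, the sample complexity is known at two extremes: about $(d+K)/\varepsilon^2$ for the maximum alone, and $Kd/\varepsilon^2$ for all linear scalarizations. We show that one geometric quantity governs the cases in between. This *capacity* $\mathfrak c_\varepsilon(\mathcal S)$ is the $\chi^2$-radius of the weights that support the requested part of a Pareto front. Every learner needs $\Omega(d\,\mathfrak c_\varepsilon/\varepsilon^2)$ samples, and a mirror ascent algorithm uses $O((d\,\mathfrak c_\varepsilon+K)/\varepsilon^2)$. These bounds hold up to a constant rescaling of $\varepsilon$ and logarithms of $K$, $1/\varepsilon$ and the covering number of $\mathcal S$. Three natural one-parameter families turn out to cost $d/\varepsilon^2$, $d/\varepsilon^{5/2}$ and $d/\varepsilon^3$. The fractional rate is that of the curve between average and worst-task risk, and it persists in semi-supervised learning.

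## 1 Introduction

*Multi-objective learning* (MOL) fits one model to several tasks whose risks compete. Its users seldom know the right compromise in advance, but they seldom need every compromise either. For example, an auditor of a classifier deployed on $K$ groups may ask for the curve that trades average error against worst-group error. This is a one-dimensional piece of a high-dimensional Pareto front.

Wegel, So, Park and Yang [1] formalize such requests as $\mathcal S$-MOL. Given objectives $\mathcal E_1,\dots,\mathcal E_K$ on a class $\mathcal G$, the learner must nearly minimize each of the trade-offs
$$
\mathcal T_s(g)=s\big(\mathcal E_1(g),\dots,\mathcal E_K(g)\big),\qquad s\in\mathcal S .
$$
Their results identify which *kind* of data has to pay for the dimension $d$ of $\mathcal G$. Labels are required for the zero-one loss, whereas unlabeled points suffice for Bregman losses.

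Much less is known about the *amount* of data. The general bound is $Kd/\varepsilon^2$, whatever $\mathcal S$ is [1–3], and it is tight for the family of all linear scalarizations [1]. Multi-distribution learning (MDL) treats the single scalarization $s=\max$. There, a learner that chooses which task to sample next needs only $\widetilde O((d+K)/\varepsilon^2)$ samples [4–7]. Neither result determines the cost of the auditor's curve. We therefore ask:

> *How many samples are needed to learn a given family of trade-offs, and which feature of the family decides this?*

We make the following contributions.

- We define the capacity $\mathfrak c_\varepsilon(\mathcal S)$ and prove that every adaptive learner needs $\Omega(d\,\mathfrak c_{4\varepsilon}(\mathcal S)/\varepsilon^2)$ samples, for every family $\mathcal S$ (Section 3).
- We match this bound up to logarithms, a constant rescaling of $\varepsilon$ and an additive $K/\varepsilon^2$. The algorithm runs mirror ascent on task weights and sample sizes jointly (Section 4.1). A second algorithm removes all dependence on the size of $\mathcal S$, at the main cost of a factor $1/\varepsilon$ (Section 4.2).
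- We determine the rates of standard families (Section 5). For large $K$ and $d$, the auditor's curve costs $\widetilde\Theta(d/\varepsilon^{5/2})$ labels. This holds for every VC class, even when the marginals and the Bayes classifiers are known.

The number of requested trade-offs is a poor guide to their cost. One can pass from the average to the maximum through Kullback–Leibler balls for essentially the price of one model. Passing through convex combinations is polynomially more expensive. What matters is how much the weights supporting the different trade-offs overlap.

## 2 Multi-objective learning with on-demand sampling

Throughout, $K\ge2$, $d\ge1$ and $\varepsilon\in(0,1/4]$. The symbol $\lesssim$ hides universal constants, and vector inequalities are coordinatewise. We assume the usual measurability conditions and that empirical minimizers exist.

### 2.1 Preliminaries and the objectives

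Task $k$ has a known loss $\ell_k:\mathcal G\times\mathcal Z\to[-1,1]$ and an unknown distribution $P^k$. Its objective is $\mathcal E_k(g)=\mathbb E_{Z\sim P^k}\,\ell_k(g,Z)$, which we assume to be nonnegative. We write $\mathcal E(g)\in[0,1]^K$ for the vector of objectives. The *dimension* of the problem is the pseudo-dimension of $\{(k,z)\mapsto\ell_k(g,z):g\in\mathcal G\}$.

This covers three settings of [1].

1. *Supervised learning.* The loss takes values in $[0,1]$, and $\mathcal E_k$ is the risk.
2. *Ideal semi-supervised classification.* The marginals and the Bayes classifiers $f_k^\star$ are known. With $\ell_k(g,(x,y))=\mathbf 1\{g(x)\ne y\}-\mathbf 1\{f^\star_k(x)\ne y\}$, the objective is the excess risk. Samples are labeled, and the dimension is at most the VC dimension of $\mathcal G$.
3. *Pseudo-labeling.* For a Bregman divergence $D_k\le1$ and a previously fitted predictor $\widehat h_k$, let $\ell_k(g,x)=D_k(\widehat h_k(x),g(x))$. Samples are unlabeled.

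### 2.2 Scalarizations and supporting weights

A *scalarization* is a monotone, subadditive, positively homogeneous map $s:\mathbb R_+^K\to\mathbb R_+$ with $s(\mathbf 1)\le1$. These are the normalized monotone members of the class used in [1]. They include the linear and Tchebycheff scalarizations, and they are $1$-Lipschitz for $\|\cdot\|_\infty$.

The *weights* of $s$ form the set
$$
\Lambda_s=\{\lambda\ge0:\langle\lambda,v\rangle\le s(v)\text{ for all }v\ge0\}.
$$
It is a compact convex subset of $\Delta_\le=\{\lambda\ge0:\|\lambda\|_1\le1\}$. Since $x\mapsto s(x_+)$ is sublinear and monotone,
$$
\max_{\lambda\in\Lambda_s}\langle\lambda,x\rangle=s(x_+)\qquad\text{for all }x\in\mathbb R^K. \tag{1}
$$

A *risk set* is a nonempty compact convex set $C\subseteq[0,1]^K$. Put $s(C)=\min_{v\in C}s(v)$ and $\varphi_C(\lambda)=\min_{v\in C}\langle\lambda,v\rangle$. The minimax theorem gives $s(C)=\max_{\lambda\in\Lambda_s}\varphi_C(\lambda)$.

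We call $\lambda\in\Lambda_s$ an *$\varepsilon$-supporting weight* for $(s,C)$ if $\varphi_C(\lambda)\ge s(C)-\varepsilon$. It is an approximate normal to the Pareto front of $C$ at the point that $s$ selects.

### 2.3 The learning problem

The learner draws samples one at a time and may choose each task based on all earlier samples. It returns a *lottery* $\widehat g_s$, meaning a distribution over $\mathcal G$, for every $s\in\mathcal S$. Objectives extend to lotteries by averaging. Let $C^\star$ be the closed convex hull of $\{\mathcal E(g):g\in\mathcal G\}$.

**Definition 1 (Sample complexity).** The output is *$\varepsilon$-accurate* if $\mathcal T_s(\widehat g_s)\le s(C^\star)+\varepsilon$ for all $s\in\mathcal S$. Let $\mathfrak m(\mathcal S,d,\varepsilon)$ be the least $n$ such that every problem of dimension at most $d$ has a learner that draws at most $n$ samples and is $\varepsilon$-accurate with probability at least $5/6$, whatever the distributions.

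Lotteries are standard in MDL. A learner that must return an element of $\mathcal G$ needs $\Omega(Kd/\varepsilon^2)$ samples already for $s=\max$ [7].

## 3 Motivating the capacity: A hardness result

### 3.1 The capacity of a family

Suppose that task $k$ receives a number of samples proportional to $u_k$. The natural estimate of $\langle\lambda,\mathcal E(g)\rangle$ then has variance at most proportional to
$$
\chi(\lambda,u)=\sum_{k}\frac{\lambda_k^2}{u_k}\qquad(\text{with }0/0=0).
$$
This function is jointly convex. We also write $\|z\|_u^2=\sum_ku_kz_k^2$.

**Definition 2 (Capacity).** A vector $u\ge0$ is an *$\varepsilon$-cover* of $(\mathcal S,C)$ if every $s\in\mathcal S$ has an $\varepsilon$-supporting weight $\lambda$ for $(s,C)$ with $\chi(\lambda,u)\le1$. The *capacity* of $\mathcal S$ is
$$
\mathfrak c_\varepsilon(\mathcal S)=\sup_{C\text{ risk set}}\ \inf\big\{\|u\|_1:\ u\text{ is an }\varepsilon\text{-cover of }(\mathcal S,C)\big\}.
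$$

The cover may depend on $C$, and it has to serve only one weight per scalarization. For instance, the maximum has capacity at most $1$, although serving all of its weights requires $\|u\|_1=K$.

### 3.2 A sample complexity lower bound for every family

**Theorem 1.** *For every family $\mathcal S$ and every $d\ge4\log_2(4K/\varepsilon)$,*
$$
\mathfrak m(\mathcal S,d,\varepsilon)\ \ge\ \frac{d\,\mathfrak c_{4\varepsilon}(\mathcal S)}{480\,\varepsilon^2}.
$$
*The bound also holds if the learner only has to compete with the best deterministic model in $\mathcal G$.*

The proof is in Appendix A.1. By duality, an allocation that is not a cover misses a risk vector that improves some trade-off and is statistically close to $C$. We hide a model with this risk vector among exponentially many decoys.

Suppose that every $s\in\mathcal S$ satisfies $s(v+a\mathbf 1)=s(v)+a$, as all examples in Section 5 other than a general single scalarization do. Then the hard instance can be realized, at accuracy $\varepsilon/2$, by the square loss with a known regression function. The bound therefore also applies to unlabeled data.

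## 4 Sample complexity upper bounds

The learner does not know $C^\star$, so it has to find a cover while paying for every sample it tries. Both of our algorithms keep one stream of training samples per task and reuse its prefixes.

**Lemma 1 (Weighted ERM for all allocations).** *Fix $\delta\in(0,1)$ and let $n_0=\lceil2\varepsilon^{-2}\log(3K)\rceil$. There are a number $D\lesssim d\log(K/\varepsilon)+\log(1/\delta)$ and weighted empirical risk minimizers $g(\lambda,u)$, which read at most the first $Du_k/\varepsilon^2+n_0$ samples of stream $k$, with the following property. With probability at least $1-\delta/2$, for all $\lambda\in\Delta_\le$ and all $u>0$,*
$$
\langle\lambda,\mathcal E(g(\lambda,u))\rangle\le\varphi_{C^\star}(\lambda)+8\varepsilon+2\varepsilon\sqrt{\chi(\lambda,u)}. \tag{2}
$$

Lemma 1 is proved in Appendix A.2.

### 4.1 A near-optimal learning bound

An *$\varepsilon$-net* of $\mathcal S$ is a subfamily that approximates every $s\in\mathcal S$ within $\varepsilon$ on $[0,1]^K$. Fix a net of size $N$ and a number $U>\mathfrak c_\varepsilon(\mathcal S)$. Set
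$$
b=1+2\log K,\quad R=\lfloor\log_2N\rfloor+1,\quad T=\Big\lceil\frac2{\varepsilon^2}\log\frac{4RN(K+1)}\delta\Big\rceil,\quad \eta=\frac b{\varepsilon T}.
$$

The algorithm maintains an active subset $A$ of the net, and $\operatorname{avg}$ denotes the average over $s\in A$. Its state $x=(u,(\lambda^s)_{s\in A})$ consists of one allocation and one weight vector per active scalarization. With $\mathsf D(p\|q)=\sum_k\big(p_k\log(p_k/q_k)-p_k+q_k\big)$, define
$$
\Psi(x\|\tilde x)=\frac1U\,\mathsf D(u\|\tilde u)+\operatorname{avg}\,\mathsf D(\lambda^s\|\tilde\lambda^s).
$$
Coordinates that vanish on all of $\Lambda_s$ are omitted from $\lambda^s$.

> **Algorithm 1 (Joint mirror ascent).** Let $A$ be the whole net. Repeat the following phase until $A$ is empty, at most $R$ times.
>
> 1. Let $\tilde x_0$ have allocation $u_0=U\mathbf 1/K$ and all weights equal to $\mathbf 1/K$.
> 2. For $t=1,\dots,T$:
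>    - (a) Let $x_t=(u_t,(\lambda_t^s))$ minimize $\eta\varepsilon\operatorname{avg}\chi(\lambda^s,u)+\Psi(x\|\tilde x_{t-1})$ over $u\ge0$ and $\lambda^s\in\Lambda_s$.
>    - (b) Compute $g_t^s=g(\lambda_t^s,u_t)$ for all $s\in A$.
>    - (c) Draw one fresh sample $Z_t^k$ from each task, and put $y^s_{t,k}=\ell_k(g_t^s,Z_t^k)$.
>    - (d) Obtain $\tilde x_t$ from $x_t$ by multiplying each $\lambda^s_{t,k}$ by $\exp(\eta y^s_{t,k})$.
> 3. Let $\bar g^s$ be uniform on $g_1^s,\dots,g_T^s$, and let $\bar y^s=\frac1T\sum_ty_t^s$. Put
> $$\widehat C=\operatorname{conv}\{(\bar y^s)_+:s\in A\},\qquad L_s=\frac1T\sum_t\big[\langle\lambda_t^s,y_t^s\rangle-\varepsilon\chi(\lambda_t^s,u_t)\big].$$
> 4. For each $s\in A$ with $s(\widehat C)\le L_s+21\varepsilon$, output the mixture of the $\bar g^{s'}$ whose coefficients attain $s(\widehat C)$. Remove these $s$ from $A$.
>
> A scalarization outside the net receives the output of its approximant.

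**Theorem 2.** *With probability at least $1-\delta$, Algorithm 1 is $34\varepsilon$-accurate and draws*
$$
O\Big(\frac{\log(2N)}{\varepsilon^2}\Big(UD\log K+K\log\frac{KN}\delta\Big)\Big)
$$
*samples. In particular,*
$$
\mathfrak m(\mathcal S,d,34\varepsilon)\lesssim\frac{\log(2N)}{\varepsilon^2}\Big(d\,\mathfrak c_\varepsilon(\mathcal S)\log K\,\log\frac K\varepsilon+K\log(KN)\Big).
$$

Theorem 2 is proved in Appendix A.3. The algorithm accesses $\mathcal G$ only through weighted ERM.

**Proof outline of Theorem 2.** By (2), the quantity $\langle\lambda,\mathcal E(g(\lambda,u))\rangle-\varepsilon\chi(\lambda,u)$ is at most $s(C^\star)+O(\varepsilon)$ for $\lambda\in\Lambda_s$. For a fixed model it is jointly concave in $(\lambda,u)$ and increasing in $u$. Mirror ascent therefore never lowers a sample size.

We use its regret inequality twice. Comparing with a cover of the true set $C^\star$ shows that $\|u_T\|_1\lesssim U\log K$. Comparing with a cover of the discovered set $\widehat C$ shows that half of the active scalarizations pass the test in step 4.

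**Corollary 1 (Pseudo-labeling).** *Consider Bregman losses that are bounded by $1$ and $L$-Lipschitz in their first argument, with regression functions $f_k^\star$. Suppose that $\mathbb E\|\widehat h_k(X^k)-f_k^\star(X^k)\|\le\varepsilon/L$ for all $k$. Then, with probability at least $1-\delta$, Algorithm 1 on pseudo-labeled data is $36\varepsilon$-accurate for the true excess risks. It needs no further labels, and Theorem 2 bounds its number of unlabeled points.*

*Proof.* The excess risk of $g$ equals $\mathbb E\,D_k(f_k^\star(X^k),g(X^k))$ by [1, Lemma 1]. Hence it is within $\varepsilon$ of the pseudo-labeled objective for every $g$. ∎

### 4.2 A learning bound for families of any size

For a family with a few Lipschitz parameters, $\log N$ is small. For arbitrary families it can be large. The next result shows that the capacity still controls the cost.

**Theorem 3.** *For every family $\mathcal S$,*
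$$
\mathfrak m\big(\mathcal S,d,(23+3\log_2K)\,\varepsilon\big)\lesssim\frac{d\,\mathfrak c_\varepsilon(\mathcal S)+K^2}{\varepsilon^3}\,\log\frac K\varepsilon .
$$

**Proof outline of Theorem 3.** Given the current allocation $u$, we find a set of tasks of $u$-mass $O(U)$ that accounts for the remaining uncertainty of *all* scalarizations at once. We double $u$ on this set. A trade-off that stays unsolved has a supporting weight that puts mass of order $\varepsilon\log K$ on every such set. No task is doubled more than $O(\log K)$ times, so $1/\varepsilon$ rounds suffice. Appendix A.4 gives the details.

### 4.3 Discussion of the bounds

**Tightness.** Suppose that $N$ is polynomial in $K/\varepsilon$ and that $\mathfrak c_\varepsilon$ changes by a bounded factor when $\varepsilon$ is halved. Then Theorems 1 and 2 give $\mathfrak m=\widetilde\Theta(d\,\mathfrak c_\varepsilon/\varepsilon^2)$ once $d\,\mathfrak c_\varepsilon\ge K$ and $d\ge4\log_2(4K/\varepsilon)$. We do not determine the optimal additive term for each family.

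**Scope.** Theorem 1 is a worst case over classes, and it concerns lotteries over $\mathcal G$. It does not exclude faster rates under strong convexity, such as those in [1, Theorem 2].

## 5 Examples

### 5.1 Capacities of standard families

Let $\bar v$ be the mean of $v$, and let $\Delta$ be the probability simplex. We consider three one-parameter families, each of which contains the maximum:
$$
\begin{aligned}
\mathcal S_{\rm KL}&=\big\{v\mapsto\max\{\langle\lambda,v\rangle:\lambda\in\Delta,\ \mathrm{KL}(\lambda\|\mathbf 1/K)\le r\}\ :\ r\in[0,\log K]\big\},\\
\mathcal S_{\rm mix}&=\big\{v\mapsto(1-t)\bar v+t\max\nolimits_kv_k\ :\ t\in[0,1]\big\},\\
\mathcal S_{\rm nest}&=\big\{v\mapsto\max\nolimits_{k\le j}v_k\ :\ j\in[K]\big\}.
\end{aligned}
$$

**Proposition 1.**

1. *Every family has $\mathfrak c_\varepsilon(\mathcal S)\le\min\{|\mathcal S|,K\}$. If $s(\mathbf 1)=1$ for some $s\in\mathcal S$, then $\mathfrak c_\varepsilon(\mathcal S)\ge(1-\varepsilon)^2$.*
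2. *The family of all linear scalarizations has capacity at least $(1-\varepsilon)^2K$.*
3. $\mathfrak c_\varepsilon(\mathcal S_{\rm KL})\le2+\sqrt{\log K\cdot\log(2\varepsilon^{-3}\log K)}$.
4. $\mathfrak c_\varepsilon(\mathcal S_{\rm mix})\le2+2/\sqrt\varepsilon$.
5. *Every pointwise totally ordered family has capacity at most $1+1/\varepsilon$. Moreover, $\mathfrak c_\varepsilon(\mathcal S_{\rm nest})\ge\frac14\min\{K,\lfloor1/(2\varepsilon)\rfloor\}$.*

*The three displayed families have $\varepsilon$-nets of size polynomial in $K/\varepsilon$.*

The proof is in Appendix B.1. By item 1, any single scalarization can be learned from $\widetilde O((d+K)/\varepsilon^2)$ samples, however complicated its weight set. By item 3, the same is true of all Kullback–Leibler radii together.

### 5.2 Average versus worst-task risk

Item 4 and Theorem 2 give the upper bound $\widetilde O\big((d\min\{K,\varepsilon^{-1/2}\}+K)/\varepsilon^2\big)$ for $\mathcal S_{\rm mix}$. Its leading term is necessary for every VC class, in both semi-supervised settings.

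**Theorem 4.** *Let $\mathcal G$ be any binary class of VC dimension $d\ge4$, let $K\ge100$ and let $\varepsilon\le1/6400$. Take the excess risks as objectives. In each of the following settings, a learner that is $\varepsilon$-accurate for $\mathcal S_{\rm mix}$ with probability at least $5/6$ needs*
$$
\Omega\big(d\min\{K,\varepsilon^{-1/2}\}/\varepsilon^2\big)
$$
*samples.*

- *(a) The loss is the zero-one loss and the samples are labeled. The learner knows the marginals and the Bayes classifiers $f_k^\star\in\mathcal G$. It may return arbitrary randomized classifiers.*
- *(b) The loss is the square loss and the samples are unlabeled. The labels equal $f_k^\star(X)$ for known $f_k^\star\in\mathcal G$. The learner returns lotteries over $\mathcal G$.*

The proof is in Appendix B.2. It builds an instance in which about $\min\{K,\varepsilon^{-1/2}\}$ tasks take turns at being worst off along the curve. Each of them must then be learned in full.

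## 6 Related work

**Learning all trade-offs.** Uniform bounds over scalarizations appear in [2, 3]. The semi-supervised problem and the lower bound for all linear scalarizations are due to Wegel et al. [1]. Cheng et al. [8] extend their framework to diffusion models. The general bounds in [1–3] fix the sample sizes in advance.

**Multi-distribution learning.** The on-demand model is from [4]. The case of VC classes was posed in [5] and resolved by Peng [6] and by Zhang et al. [7], whose result is the closest predecessor of Theorem 2. We take from [7] the reuse of samples in weighted ERM, together with fresh samples for the weight updates. Their analysis bounds $\sum_k\max_t\lambda_{t,k}$ along a Hedge trajectory for the maximum. We instead optimize the allocation as a variable, which lets us compete with the best cover of a whole family. Hanashiro et al. [9] study MDL under bounded label noise, and Soma et al. [10] treat other weight sets for convex models.

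**Borrowed tools.** The quantity $\chi(\lambda,u)$ appears as the skewness in [11] and as the ellipsoidal trust region in [12]. Step 2 of Algorithm 1 is composite mirror descent [13]. Its growing allocation resembles online covering [14]. The hidden-alternative argument of Theorem 1 is the second moment method from signal detection [15]. Lemma 2 below is inspired by the bound on disagreement regions through the star number [16]. The $\varepsilon^{-1/2}$ knots in Proposition 1 are classical in convex approximation [17].

**Comparison of sample complexities.** The table gives $\mathfrak m(\mathcal S,d,\varepsilon)$ up to logarithms, for $K\ge100$, $\varepsilon\le1/6400$ and $d\ge K+4\log_2(4K/\varepsilon)$.

| Family | Sample complexity | Source |
|---|---|---|
| The maximum | $d/\varepsilon^2$ | [4, 7] |
| Any one $s$ with $s(\mathbf 1)=1$ | $d/\varepsilon^2$ | Theorems 1, 2 |
| $\mathcal S_{\rm KL}$ | $d/\varepsilon^2$ | Theorems 1, 2 |
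| $\mathcal S_{\rm mix}$ | $d\min\{K,\varepsilon^{-1/2}\}/\varepsilon^2$ | Theorems 2, 4 |
| $\mathcal S_{\rm nest}$ | $d\min\{K,\varepsilon^{-1}\}/\varepsilon^2$ | Theorems 1, 2 |
| All linear scalarizations | $Kd/\varepsilon^2$ | [1, 3] |

## 7 Conclusion

Under on-demand sampling, the factor $K$ in the sample complexity of multi-objective learning is replaced by the capacity of the requested family. Two questions remain open. We do not know whether the factor $\log N$ in Theorem 2 can be removed without the loss incurred in Theorem 3. It would also be valuable to find the corresponding quantity for fast rates under strongly convex losses.

## Appendix A: Proofs of the main results

### A.1 Proof of Theorem 1

Put $\gamma=4\varepsilon$. We may assume that $\mathfrak c_\gamma(\mathcal S)>0$. Fix $0<\kappa<\mathfrak c_\gamma(\mathcal S)$ and a risk set $C$ for which the infimum in Definition 2, at scale $\gamma$, exceeds $\kappa$.

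Call $(s,v,w)$ an *improvement* if $s\in\mathcal S$, $v\in C$, $0\le w\le v$ and $s(w)\le s(C)-\gamma$.

**Step 1: Every cheap allocation misses an improvement.** We claim that each $u\ge0$ with $\|u\|_1=\kappa$ admits an improvement with $\|v-w\|_u<\gamma$.

Enlarge $u$ slightly, so that it is positive and still not a $\gamma$-cover. Then some $s\in\mathcal S$ satisfies
$$
\max_{\lambda\in\Lambda_s}\big[\varphi_C(\lambda)-\gamma\chi(\lambda,u)\big]<s(C)-\gamma .
$$
Indeed, since $\varphi_C\le s(C)$ on $\Lambda_s$, a weight that reaches $s(C)-\gamma$ is $\gamma$-supporting and has $\chi\le1$.

We have $-\gamma\chi(\lambda,u)=\min_{z\ge0}\big[\|z\|_u^2/(4\gamma)-\langle\lambda,z\rangle\big]$. The minimax theorem and (1) therefore give $v\in C$ and $z\ge0$ such that $w=(v-z)_+$ satisfies
$$
s(w)+\|z\|_u^2/(4\gamma)<s(C)-\gamma .
$$
Thus $G=s(C)-s(w)$ exceeds $\gamma$, and
$$
\|v-w\|_u^2\le\|z\|_u^2<4\gamma(G-\gamma)\le G^2 .
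$$
Let $v^\circ$ minimize $s$ on $C$. Replace $(v,w)$ by $(1-\gamma/G)(v^\circ,v^\circ)+(\gamma/G)(v,w)$. By convexity of $s$, the new pair proves the claim.

**Step 2: $K$ improvements suffice.** Each improvement defines a compact convex set $\{u\in\kappa\Delta:\|v-w\|_u^2\ge\gamma^2\}$ in an affine space of dimension $K-1$. By Step 1, these sets have no common point. By Helly's theorem, some $K$ of them have no common point. Denote the corresponding improvements by $(s^j,v^j,w^j)$, $j\in[K]$.

**Step 3: The instances.** Let $M=\lfloor2^d/K\rfloor$. The assumption on $d$ gives $M\ge2^{d/2}\ge8\varepsilon^{-3/2}$. Take
$$
\mathcal G=[K]\times[M],\qquad \mathcal Z=\{\pm1\}^{\mathcal G},\qquad \ell_k(g,Z)=Z_g .
$$
The dimension is at most $\log_2|\mathcal G|\le d$. Under the null instance $\mathbb P_0$, the coordinates of a sample from task $k$ are independent, and coordinate $(j,i)$ has mean $v^j_k/2$.

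Consider a learner with budget $n\le\kappa\log M/(10\gamma^2)$, and let $n_k$ be the number of samples it draws from task $k$. Choose $u\in\kappa\Delta$ with $\mathbb E_0n_k\le nu_k/\kappa$ for all $k$. By Step 2, there is a $j$ for which $z=v^j-w^j$ has $\|z\|_u<\gamma$. By Markov's inequality, $Q=\sum_kn_kz_k^2$ satisfies
$$
\mathbb P_0(Q>\log M)\le1/10 .
$$
For $i\in[M]$, let $\mathbb P_i$ be the instance in which coordinate $(j,i)$ has mean $w_k^j/2$ under each task $k$, and all else is unchanged.

**Step 4: The planted model stays hidden.** Make the learner abort just before any draw that would raise the running value of $Q$ above $\log M$. Let $\mathsf L_i$ be the likelihood ratio $d\mathbb P_i/d\mathbb P_0$ of the resulting transcript.

Under $\mathbb P_0$, a draw from task $k$ multiplies $\mathsf L_i$ by a factor with conditional mean $1$ and conditional second moment
$$
1+\frac{(z_k/2)^2}{1-(v_k^j/2)^2}\le e^{z_k^2/3}.
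$$
The factors for different $i$ are conditionally independent. Optional stopping gives $\mathbb E_0\mathsf L_i^2\le M^{1/3}$, and $\mathbb E_0\mathsf L_i\mathsf L_{i'}=1$ for $i\ne i'$. Hence $\frac1M\sum_i\mathsf L_i$ has variance at most $M^{-2/3}$, and
$$
\frac1M\sum_i\mathbb P_i(\text{abort})\le\frac1{10}+M^{-1/3}.
$$

Under $\mathbb P_i$, a lottery with mass $p$ on $(j,i)$ has objective vector $(v'-pz)/2$ for some $v'\in C$. Its $s^j$-trade-off is at least $(s^j(C)-p)/2$. The deterministic model $(j,i)$ achieves at most $s^j(C)/2-2\varepsilon$. So accuracy forces $p\ge2\varepsilon$.

Let $A_i$ be the event that the learner does not abort and $\widehat g_{s^j}$ puts mass at least $2\varepsilon$ on $(j,i)$. Then $\sum_i\mathbb P_0(A_i)\le1/(2\varepsilon)$. By Cauchy–Schwarz,
$$
\frac1M\sum_i\mathbb P_i(A_i)\le\frac1M\sum_i\sqrt{M^{1/3}\,\mathbb P_0(A_i)}\le\frac{M^{-1/3}}{\sqrt{2\varepsilon}} .
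$$
Since $M^{-1/3}\le\sqrt\varepsilon/2\le1/4$, the original learner's success probability, averaged over $i$, is at most $0.1+0.25+0.36<5/6$.

A successful learner therefore needs $n>\kappa\log M/(160\varepsilon^2)\ge\kappa d/(480\varepsilon^2)$. Letting $\kappa\uparrow\mathfrak c_\gamma(\mathcal S)$ completes the proof. ∎

For the remark after Theorem 1, take $X=(\mathbf 1+Z)/2$, $Y\equiv0$ and $g(x)=x_g$. The square-loss excess risks are $(\mathbf 1+\mathcal E(g))/2$. If every $s$ commutes with adding constants, all excess trade-offs are halved.

### A.2 Proof of Lemma 1

Let $\widehat{\mathcal E}_{k,n}$ be the empirical objective on the first $n$ samples of stream $k$. A $[-1,1]$-valued class of pseudo-dimension $d$ has uniform deviation at most $\varepsilon$, with probability $1-\delta'$, after $O((d+\log(1/\delta'))/\varepsilon^2)$ samples [18]. Hence there is an integer $M$ with $d\le M\lesssim(d+\log(K/\delta))/\varepsilon^2$ such that, with probability at least $1-\delta/4$,
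$$
|\widehat{\mathcal E}_{k,M}(g)-\mathcal E_k(g)|\le\varepsilon\qquad\text{for all }k\text{ and }g. \tag{3}
$$
Let $n_k(u)$ be the least positive multiple of $n_0$ that is at least $Du_k/\varepsilon^2$, with $D$ specified below. Define $g(\lambda,u)$ to minimize $\sum_k\lambda_k\widehat{\mathcal E}_{k,\,n_k(u)\wedge M}(g)$.

Condition on the multiset of the first $M$ samples of each stream. Their orders are then independent and uniform. Compare the losses on these $KM$ points with $\lceil2/\varepsilon\rceil$ thresholds spaced $\varepsilon$ apart. By Sauer's lemma, at most
$$
J=\big(eKM\lceil2/\varepsilon\rceil/d\big)^d
$$
patterns occur. Choose one representative for each pattern. Every $g$ is within $\varepsilon$ of its representative on all $KM$ points.

For a representative $g'$, let
$$
W_k(g')=\max_n\ n\big(|\widehat{\mathcal E}_{k,n}(g')-\widehat{\mathcal E}_{k,M}(g')|-\varepsilon\big)_+^2 ,
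$$
where $n$ ranges over the positive multiples of $n_0$ up to $M$, and an empty maximum is $0$. For sampling without replacement from $[-1,1]$, a mean of $n$ draws deviates by more than $a$ with probability at most $2e^{-na^2/2}$ [19]. So, for $x\ge0$,
$$
\mathbb P(W_k>x)\le2e^{-x/2}\sum_{i\ge1}e^{-in_0\varepsilon^2/2}\le\frac{2e^{-x/2}}{3K-1}\le\frac{e^{-x/2}}K .
$$
This gives $\mathbb Ee^{W_k/4}\le1+1/K$. By independence, $\mathbb E\exp(\sum_kW_k/4)\le e$.

Set $D=4\log(4eJ/\delta)$, which is $O(d\log(K/\varepsilon)+\log(1/\delta))$. By Markov's inequality and a union bound, with probability at least $1-\delta/4$, all representatives satisfy $\sum_kW_k(g')\le D$.

On this event and (3), every $g$ with representative $g'$ satisfies
$$
\sum_k\lambda_k\big|\widehat{\mathcal E}_{k,\,n_k(u)\wedge M}(g)-\mathcal E_k(g)\big|\le4\varepsilon+\sum_k\lambda_k\sqrt{\frac{W_k(g')}{n_k(u)}}\le4\varepsilon+\varepsilon\sqrt{\chi(\lambda,u)} ,
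$$
where the last step is Cauchy–Schwarz. An empirical minimizer loses at most twice this deviation, which is (2). ∎

### A.3 Proof of Theorem 2

**Step 1: The good event.** Fix a phase and an active $s$. The $K+1$ sequences
$$
y^s_{t,k}-\mathcal E_k(g_t^s)\quad(k\in[K]),\qquad \langle\lambda_t^s,\,y_t^s-\mathcal E(g_t^s)\rangle
$$
are martingale differences with conditional ranges of length at most $2$. By the Azuma–Hoeffding inequality, each time average exceeds $\varepsilon$ in absolute value with probability at most $2e^{-\varepsilon^2T/2}$.

With probability at least $1-\delta$, none of these at most $RN(K+1)$ deviations occurs and (2) holds. We work on this event. Then both $\bar y^s$ and $(\bar y^s)_+$ are within $\varepsilon$ of $\mathcal E(\bar g^s)\in C^\star$ in sup norm. Moreover, (2) and $2\sqrt\chi\le1+\chi$ give
$$
L_s\le s(C^\star)+10\varepsilon. \tag{4}
$$

**Step 2: A regret inequality.** The objective in step 2(a) is convex, lower semicontinuous and coercive, so it has a minimizer. The minimizer is strictly positive, because a positive feasible point exists and $a\log a$ has slope $-\infty$ at $0$. Stationarity in $u_k$ reads
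$$
\log(u_{t,k}/u_{t-1,k})=U\eta\varepsilon\operatorname{avg}\,(\lambda_{t,k}^s/u_{t,k})^2\ge0 .
$$
So the allocations increase within a phase.

The three-point inequality [20, Lemma 3.2] says the following. If $f$ is convex and a positive point $x^+$ minimizes $f+\Psi(\cdot\|\tilde x)$ over a convex set, then every feasible $x$ satisfies $f(x^+)+\Psi(x\|x^+)\le f(x)+\Psi(x\|\tilde x)$. Here it gives
$$
\Psi(x\|x_t)\le\Psi(x\|\tilde x_{t-1})+\eta\varepsilon\operatorname{avg}\big[\chi(\lambda^s,u)-\chi(\lambda_t^s,u_t)\big].
$$

Since $T\ge b/\varepsilon^2$, we have $\eta\le\varepsilon$. Using $e^a\le1+a+a^2$ for $|a|\le1$, step 2(d) gives
$$
\Psi(x\|\tilde x_t)\le\Psi(x\|x_t)+\eta\operatorname{avg}\langle\lambda_t^s-\lambda^s,y_t^s\rangle+\eta^2 .
$$

If $\|u\|_1=U$, then $\Psi(x\|\tilde x_0)\le\log K+(\log K+1)=b$. Sum the last two displays over $t$, and use $\eta T=b/\varepsilon$ and $\eta^2T\le b$. This yields
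$$
\Psi(x\|\tilde x_T)\le2b+\frac b\varepsilon\operatorname{avg}\big[L_s-\langle\lambda^s,\bar y^s\rangle+\varepsilon\chi(\lambda^s,u)\big].
$$
The inequality holds pathwise, so $x$ may depend on the whole run.

Let $C$ be either $C^\star$ or $\widehat C$. Both are risk sets, and each $\bar y^s$ is within $\varepsilon$ of a point of $C$. Since $U>\mathfrak c_\varepsilon(\mathcal S)$, there is an $\varepsilon$-cover $u$ of $(\mathcal S,C)$ with $\|u\|_1=U$. Let $x_C$ consist of this cover and its supporting weights. Then
$$
0\le\Psi(x_C\|\tilde x_T)\le2b+\frac b\varepsilon\operatorname{avg}\big[L_s-s(C)+3\varepsilon\big]. \tag{5}
$$

**Step 3: The allocation stays small.** Take $C=C^\star$. By (4) and (5), $\mathsf D(u\|u_T)/U\le15b$. With $r=\|u_T\|_1/U$, the log-sum inequality gives
$$
\mathsf D(u\|u_T)/U\ge r-1-\log r\ge r/2-1 .
$$
Hence $\|u_T\|_1\le32bU$. Since the allocations increase, the phase uses at most $32bUD/\varepsilon^2+Kn_0$ training samples. It also uses $KT$ fresh samples.

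**Step 4: Half of the active set is solved.** Take $C=\widehat C$. By (5), the gaps $s(\widehat C)-L_s$ average at most $5\varepsilon$. By (4) and $s(\widehat C)\ge s(C^\star)-\varepsilon$, each gap is at least $-11\varepsilon$. Apply Markov's inequality to the gaps plus $11\varepsilon$. It shows that at least half of the gaps are at most $21\varepsilon$. So $A$ is empty after $R$ phases.

Every output satisfies
$$
\mathcal T_s(\widehat g_s)\le s(\widehat C)+\varepsilon\le L_s+22\varepsilon\le s(C^\star)+32\varepsilon .
$$
Passing from the net to $\mathcal S$ adds $2\varepsilon$. Summing Step 3 over the phases gives the sample bound.

For the bound on $\mathfrak m$, take $\delta=1/6$, stop the algorithm if it would exceed the sample bound, and let $U\downarrow\mathfrak c_\varepsilon(\mathcal S)$. ∎

### A.4 Proof of Theorem 3

Fix $U>\mathfrak c_\varepsilon(\mathcal S)$. Let $u'$ be an $\varepsilon$-cover of $(\mathcal S,C')$ for some risk set $C'$. Applying Cauchy–Schwarz to the supporting weights shows that
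$$
w'\in C',\quad w\ge0,\quad \|w'-w\|_{u'}\le\varepsilon\quad\Longrightarrow\quad s(C')\le s(w)+2\varepsilon\ \text{ for all }s\in\mathcal S. \tag{6}
$$

Given a risk set $C$, an allocation $u$, a set $I\subseteq[K]$ and a radius $r\ge0$, define
$$
C[I,r]=\big\{w\in[0,1]^K:\ \|(v-w)\mathbf 1_{I^c}\|_u\le r\text{ for some }v\in C\big\}.
$$
This is a risk set in which the coordinates in $I$ are free. It grows with $I$ and with $r$. We write $u(I)=\sum_{k\in I}u_k$.

**Lemma 2 (One cheap set serves all scalarizations).** *Let $u\ge U\mathbf 1/K$ and $H=\lceil\log_2(4K)\rceil$. For every risk set $C$, there is a set $I$ with $u(I)\le8U$ such that*
$$
s(C[I,0])\le s(C[\emptyset,2\varepsilon])+2(H+1)\varepsilon\qquad\text{for all }s\in\mathcal S .
$$

*Proof.* We first show that, for any $I$ and $r>0$, there is $I'\supseteq I$ with
$$
u(I'\setminus I)\le Ur^2/\varepsilon^2\qquad\text{and}\qquad s(C[I',r/\sqrt2])\le s(C[I,r])+2\varepsilon\ \text{ for all }s\in\mathcal S. \tag{7}
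$$
Let $u'$ be an $\varepsilon$-cover of $(\mathcal S,C[I,r/\sqrt2])$ with $\|u'\|_1=U$. Put $I'=I\cup\{k:u_k'r^2\ge\varepsilon^2u_k\}$. The first part of (7) is immediate.

For the second part, let $w$ minimize $s$ on $C[I,r]$, with witness $v\in C$. Put $z=(v-w)\mathbf 1_{I^c}$, so that $\|z\|_u\le r$. There are two cases.

- If $\|z\mathbf 1_{I'^c}\|_u\le r/\sqrt2$, then $w\in C[I',r/\sqrt2]$, and (7) holds.
- Otherwise $\|z\mathbf 1_{I'}\|_u\le r/\sqrt2$. The vector $w'$ that equals $w$ on $I'$ and $v$ elsewhere then lies in $C[I,r/\sqrt2]$. By the choice of $I'$, we have $\|w'-w\|_{u'}\le(\varepsilon/r)\|z\|_u\le\varepsilon$. So (6) gives $s(C[I,r/\sqrt2])\le s(w)+2\varepsilon$, which implies (7).

Apply (7) $H$ times, starting from $I=\emptyset$ and $r=2\varepsilon$. The final set has $u(I)\le4U(1+\frac12+\cdots)=8U$, and the final radius is $r\le\varepsilon/\sqrt K$.

Now take an $\varepsilon$-cover $u'$ of $(\mathcal S,C[I,0])$ with $\|u'\|_1=U$. Then $u'\le Ku$, so every point of $C[I,r]$ is within $\varepsilon$ of $C[I,0]$ in $\|\cdot\|_{u'}$. By (6), $s(C[I,0])\le s(C[I,r])+2\varepsilon$. ∎

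**The learner.** Let $\Gamma$ consist of the points of $\Delta_\le$ whose coordinates are multiples of $\varepsilon/K$. Then $\log|\Gamma|\le K\log(1+K/\varepsilon)$. Start from $u_1=U\mathbf 1/K$. For $t=1,\dots,T$, where now $T=\lceil1/\varepsilon\rceil$, do the following.

1. Compute $g(\lambda,u_t)$ for all $\lambda\in\Gamma$.
2. Estimate the objective vectors of these models from $O(K\varepsilon^{-2}\log(K/\varepsilon))$ fresh samples per task, and clip the estimates to $[0,1]^K$. Let $C_t$ be the convex hull of all estimates so far.
3. Apply Lemma 2 to $C_t$ and $u_t$ to get a set $I_t$. Double $u_t$ on $I_t$ to get $u_{t+1}$.

For each $s$, return the lottery whose estimated vector minimizes $s$ on $C_T$.

We have $\|u_T\|_1\le U+8U(T-1)\le9U/\varepsilon$. With $\delta=1/6$ in Lemma 1, the learner therefore draws $O((Ud+K^2)\varepsilon^{-3}\log(K/\varepsilon))$ samples. With probability at least $5/6$, (2) holds and all estimates are accurate to $\varepsilon$ in sup norm. We work on this event.

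**Accuracy.** Fix $s$, and let $w^\star$ minimize $s$ on $C^\star$. Round any $\lambda\in\Delta_\le$ down to $\Gamma$. This moves it by at most $\varepsilon$ in $\ell_1$ and does not increase $\chi$. So (2) gives
$$
\min_{v\in C_t}\langle\lambda,v-w^\star\rangle\le10\varepsilon+2\varepsilon\sqrt{\chi(\lambda,u_t)}=10\varepsilon+\max_{\|z\|_{u_t}\le2\varepsilon}\langle\lambda,z\rangle .
$$
By the minimax theorem, there are $v\in C_t$ and $z$ with $\|z\|_{u_t}\le2\varepsilon$ and $v-z\le w^\star+10\varepsilon\mathbf 1$. Hence the coordinatewise minimum of $v$ and $w^\star+10\varepsilon\mathbf 1$ lies in $C_t[\emptyset,2\varepsilon]$. Lemma 2 now gives
$$
s(C_t[I_t,0])\le s(C^\star)+(12+2H)\varepsilon .
$$

Let $\lambda$ be a $0$-supporting weight for $(s,C_T)$. Every point of $C_t[I_t,0]$ agrees outside $I_t$ with a point of $C_t\subseteq C_T$. Therefore
$$
s(C_T)\le s(C_t[I_t,0])+\lambda(I_t)\qquad\text{for every }t\le T .
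$$
If $k\in I_t$, then $u_{t,k}\le8U$. So each task lies in at most $\log_2(16K)$ of the sets $I_t$, and some $t$ has $\lambda(I_t)\le\varepsilon\log_2(16K)$.

Adding $\varepsilon$ for the estimation error, the excess trade-off is at most
$$
\big(13+2H+\log_2(16K)\big)\varepsilon\le(23+3\log_2K)\varepsilon .
$$
Letting $U\downarrow\mathfrak c_\varepsilon(\mathcal S)$ completes the proof. ∎

## Appendix B: Proofs for the examples

### B.1 Proof of Proposition 1

If $\lambda\in\Delta_\le$ and $\lambda\le u$, then $\chi(\lambda,u)\le1$. So any vector that dominates one $\varepsilon$-supporting weight per scalarization is a cover. For the upper bounds, fix a risk set $C$.

**Items 1 and 2.** The vector $\mathbf 1$ is a cover. So is the sum of one $0$-supporting weight per scalarization.

For the lower bounds, take $C=\{\mathbf 1\}$. If $s(\mathbf 1)=1$, every $\varepsilon$-supporting weight has $\|\lambda\|_1\ge1-\varepsilon$. Also, $\chi(\lambda,u)\le1$ implies $\|u\|_1\ge\|\lambda\|_1^2$. For $s(v)=v_k$, the weight is supported on $k$, so $u_k\ge(1-\varepsilon)^2$.

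**Item 3.** Write $\mathsf K(\lambda)=\mathrm{KL}(\lambda\|\mathbf 1/K)$, and let $s_r$ be the member of radius $r$. By the minimax theorem, $s_r(C)$ is the maximum of $\varphi_C$ on $\{\lambda\in\Delta:\mathsf K(\lambda)\le r\}$.

For $\tau>0$, let $\lambda_\tau$ maximize $\varphi_C-\tau\mathsf K$ on $\Delta$. This function is $\tau$-strongly concave for $\|\cdot\|_1$. Adding the optimality inequalities at $\tau<\tau'$ gives
$$
\|\lambda_\tau-\lambda_{\tau'}\|_1^2\le\frac{2(\tau'-\tau)}{\tau+\tau'}\big(\mathsf K(\lambda_\tau)-\mathsf K(\lambda_{\tau'})\big)\le\log\frac{\tau'}\tau\,\big(\mathsf K(\lambda_\tau)-\mathsf K(\lambda_{\tau'})\big).
$$
Hence the path $\tau\mapsto\lambda_\tau$ is continuous. Put $\tau_0=\varepsilon/\log K$ and $\tau_1=2/\varepsilon^2$. By Cauchy–Schwarz, the $\ell_1$-length of the path on $[\tau_0,\tau_1]$ is at most $\sqrt{\log(\tau_1/\tau_0)\log K}$.

Every radius $r$ falls into one of three cases.

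- If $r\ge\mathsf K(\lambda_{\tau_0})$, then $\lambda_{\tau_0}$ is $\varepsilon$-supporting, because $\tau_0\mathsf K\le\varepsilon$ on $\Delta$.
- If $r=\mathsf K(\lambda_\tau)$ for some $\tau\in[\tau_0,\tau_1]$, then $\lambda_\tau$ is $0$-supporting.
- If $r<\mathsf K(\lambda_{\tau_1})$, then $r<1/\tau_1=\varepsilon^2/2$. By Pinsker's inequality, $\mathbf 1/K$ is $\varepsilon$-supporting.

The coordinatewise supremum of these weights has $\ell_1$-norm at most $2$ plus the length of the path.

**Item 4.** Let $s_t$ be the member with parameter $t$. The function $V(t)=s_t(C)$ is concave, with slopes in $[0,1]$. Place knots at $1$, at the multiples of $\sqrt\varepsilon$, and at the points where the slope passes a positive multiple of $\sqrt\varepsilon$. There are at most $2+2/\sqrt\varepsilon$ knots.

Between consecutive knots, both $t$ and the slope vary by at most $\sqrt\varepsilon$. So the chords of $V$ are within $\varepsilon$ of $V$. Choose a $0$-supporting weight at each knot and interpolate linearly in $t$. The interpolant lies in $\Lambda_{s_t}$, and it is $\varepsilon$-supporting by concavity of $\varphi_C$. The sum of the weights at the knots dominates it.

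**Item 5.** Split a totally ordered family into at most $1+1/\varepsilon$ groups, such that the values $s(C)$ within each group lie in an interval of length strictly less than $\varepsilon$. Within one group, let $a$ be the infimum of these values. The sets $\{\lambda\in\Lambda_s:\varphi_C(\lambda)\ge a\}$ are nonempty, compact and nested. They therefore share a point, which is $\varepsilon$-supporting for the whole group. The sum of these points over the groups is a cover.

For the lower bound, take $C=\{v\}$ with $v_k=\min\{2\varepsilon k,1\}$, and let $j\le\min\{K,1/(2\varepsilon)\}$. Every weight of the $j$-th member of $\mathcal S_{\rm nest}$ satisfies $\langle\lambda,v\rangle\le v_j-2\varepsilon(1-\lambda_j)$. An $\varepsilon$-supporting weight thus has $\lambda_j\ge1/2$, which forces $u_j\ge1/4$.

**Nets.** The family $\mathcal S_{\rm nest}$ has $K$ members, and $\mathcal S_{\rm mix}$ is $1$-Lipschitz in $t$. For $\mathcal S_{\rm KL}$, concavity in $r$ gives $s_{(1+\varepsilon)r}\le(1+\varepsilon)s_r$. Together with Pinsker's inequality, this shows that the radii $0$ and $(1+\varepsilon)^i\varepsilon^2/2\le\log K$, $i\ge0$, form a net. ∎

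### B.2 Proof of Theorem 4

**The instances.** Set
$$
m=\Big\lfloor\min\Big\{\frac K{100},\frac1{80\sqrt\varepsilon}\Big\}\Big\rfloor\ge1,\qquad \gamma=200\varepsilon\le\frac1{32m^2},\qquad h=\Big\lfloor\frac{d-2}2\Big\rfloor\ge\frac d5 .
$$
Let $\theta_k=\frac14+\frac k{4m}$ for $k\le m$. Choose a shattered set consisting of points $x_*$, $x_0$ and pairs $x_i^\pm$, $i\in[h]$. Let $X$ equal $x_0$ with probability $1/2$ and each $x_i^\pm$ with probability $1/(4h)$.

For $\sigma\in\{\pm1\}^{m\times h}$, give each task a preferred label $f_k^\star(x)$ and a strength $a_k(x)$ as follows.

| Task | At $x_0$ | At $x_i^\pm$ |
|---|---|---|
| $k\le m$ | label $1$, strength $(1-\theta_k^2)/2$ | label $0$, strength $\theta_k\pm\gamma\sigma_{ki}$ |
| $k>m$ | label $0$, strength $1$ | label $1$, strength $1/4$ |

All tasks prefer label $0$ at $x_*$. By shattering, we may take $f_k^\star\in\mathcal G$.

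To sample from task $k$, draw $X$ and then $\xi\sim\mathrm{Ber}(a_k(X))$.

- In setting (a), the label of $X$ is $f_k^\star(X)$ if $\xi=1$, and a fair coin otherwise.
- In setting (b), the observed point is $X$ if $\xi=1$, and $x_*$ otherwise.

In both settings, the side information does not depend on $\sigma$. We may let the learner observe $(X,\xi)$, since this only helps it.

Let a randomized classifier predict $1$ with probabilities $p_*,p_0,p_i^\pm$ at these points. Put
$$
\theta=\frac1{2h}\sum_i(p_i^++p_i^-),\qquad \rho_k=\frac1{2h}\sum_i\sigma_{ki}(p_i^+-p_i^-)\in\Big[-\frac12,\frac12\Big].
$$
Setting $p_*=0$ increases no excess risk, so we assume it. Then, in both settings,
$$
2\mathcal E_k=\frac{1-\theta_k^2}2(1-p_0)+\theta_k\theta+\gamma\rho_k\quad(k\le m),\qquad 2\mathcal E_k=p_0+\frac{1-\theta}4\quad(k>m).
$$
Since $m/K\le1/100$, their mean satisfies
$$
2\bar{\mathcal E}=\text{const}+\alpha p_0-\beta\theta+\zeta,
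$$
where $\alpha\ge0.98$ and $\beta\in[0.24,0.25]$ are constants and $|\zeta|\le\gamma/200$.

**Each of the first $m$ tasks decides one trade-off.** Fix $k\le m$ and let $t=\beta/(\beta+\theta_k)\in[0.3,0.5]$. In $(1-t)\bar{\mathcal E}+t\mathcal E_k$, the coefficient of $\theta$ vanishes and that of $p_0$ is positive. So there is a constant $V_k$ such that every classifier satisfies
$$
2\mathcal T_{s_t}\ge2(1-t)\bar{\mathcal E}+2t\mathcal E_k\ge V_k+\gamma t\rho_k-\gamma/200. \tag{8}
$$

Now consider the lottery that predicts $1$ with probability $2\theta_k$ at the weaker point of each pair for task $k$, and predicts $0$ at all other points. It has $p_0=0$, $\theta=\theta_k$ and $\rho_k=-\theta_k$. For $j\le m$, it has
$$
2\mathcal E_j=\frac{1+\theta_k^2-(\theta_j-\theta_k)^2}2+\gamma\rho_j .
$$
For $j\ne k$, we have $(\theta_j-\theta_k)^2/2\ge1/(32m^2)\ge\gamma$. The tasks $j>m$ have $2\mathcal E_j\le1/4$. So task $k$ attains the maximum, and
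$$
2s_t(C^\star)\le V_k-\gamma t\theta_k+\gamma/200. \tag{9}
$$

By (8) and (9), an $\varepsilon$-accurate output for $s_t$ satisfies $\gamma t(\rho_k+\theta_k)\le2\varepsilon+\gamma/100=\gamma/50$. Hence $\rho_k\le-1/6$. Accuracy holds with probability at least $5/6$, and $\rho_k\le1/2$ always. So this output has $\mathbb E\rho_k\le-1/18$, for every $\sigma$.

**The information bound.** Let $n$ be the learner's budget and $n_k$ its number of samples from task $k$. Let $\mathbb P_\sigma$ be the law of its transcript, and let $\sigma^{ki}$ be $\sigma$ with entry $(k,i)$ flipped. Average the last inequality over uniform $\sigma$ and $k\le m$, pairing $\sigma$ with $\sigma^{ki}$. Since $|p_i^+-p_i^-|\le1$, we get
$$
\operatorname*{avg}_{\sigma,k,i}\ \mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^{ki}})\ge\frac19 .
$$

The flip affects only task $k$, on a set of mass $1/(2h)$. There it changes a Bernoulli parameter in $[7/32,17/32]$ by $2\gamma$, which has divergence at most $24\gamma^2$. The chain rule gives
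$$
\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^{ki}})\le12\gamma^2\,\mathbb E_\sigma[n_k]/h .
$$
Pinsker's and Jensen's inequalities, together with $\sum_kn_k\le n$, yield $1/9\le\sqrt{6\gamma^2n/(mh)}$. Therefore
$$
n\ge\frac{mh}{486\,\gamma^2}\gtrsim\frac{d\min\{K,\varepsilon^{-1/2}\}}{\varepsilon^2}.\qquad∎
$$
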